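# How Small Must the Step Size Be? Long-Time Guarantees and a Curse of Dimensionality for the Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for the Langevin algorithm on non-convex objectives are inherited from the Langevin diffusion. They require a step size that shrinks with the time horizon, or that is exponentially small in the inverse temperature $\beta$. We determine how small the step size really has to be.

We construct a smooth dissipative objective on $\mathbb R^d$, with dimension-free constants, on which the algorithm fails as a global optimizer at every temperature and every step size in $[e^{-d},1]$. Its limiting law gives mass at most $2^{-d}$ to the near-minimizers. Conversely, for every smooth dissipative objective and $\beta\ge d$, a step size $\beta^{-O(d)}$ keeps the algorithm close to the diffusion in total variation at all times, whatever the barrier heights. For finding $\varepsilon$-minimizers of objectives with polynomially bounded higher derivatives, the critical step size is $\varepsilon^{d/4+O(1)}$, up to a logarithmic factor in $\varepsilon$.

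## 1 Introduction and informal summary of results

Let $F:\mathbb R^d\to\mathbb R$ be a non-convex objective, such as an empirical risk. The Langevin algorithm
$$W^{(k+1)}=W^{(k)}-\eta\nabla F(W^{(k)})+\sqrt{2\eta/\beta}\,\xi^{(k)},\qquad \xi^{(k)}\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d),$$
is the Euler scheme for the diffusion
$$\mathrm dW_t=-\nabla F(W_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t .$$
The diffusion converges to the Gibbs law $\pi\propto e^{-\beta F}$, which concentrates on $\varepsilon$-minimizers once $\beta\gtrsim (d/\varepsilon)\log(1/\varepsilon)$. The algorithm converges to a different law $\pi_\eta$. Its reputation as a global optimizer rests on the two processes staying close over the exponentially long times needed to move between wells.

Existing comparisons are expensive. The metastability theorem of Tzen, Liang and Raginsky (2018) needs $\eta\lesssim1/T$ to reach time $T$. Raginsky, Rakhlin and Telgarsky (2017) need $\eta$ to be a power of the spectral gap, which can be $e^{-\Omega(\beta)}$. Later analyses depend similarly on a log-Sobolev or Poincaré constant (Vempala and Wibisono, 2019; Ma et al., 2019; Chewi et al., 2022; Naldi et al., 2026). Fisher information bounds avoid these constants, but do not control the relative weights of different wells (Balasubramanian et al., 2022).

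One might suspect that a step size polynomial in $1/d$ and $1/\beta$ always suffices. This is true under strong convexity (see Pedrotti and Whalley, 2026, for recent bounds), and for a fixed problem the bias is $O(\eta)$ (Talay and Tubaro, 1990). We show that the exponential dependence on $\beta$ can be removed, but that an exponential dependence on $d$ cannot.

- **Failure (Theorem 1).** For a single objective, every temperature, and every step size above roughly $\varepsilon^{d/4}$, the law $\pi_\eta$ almost entirely misses the $\varepsilon$-minimizers.
- **Tracking at all times (Theorem 2).** In fixed dimension, a step size polynomial in $1/\beta$ makes the algorithm follow the diffusion forever, including on the time scales of metastable transitions.
- **The threshold (Theorem 3).** Below roughly $\varepsilon^{d/4}$, the algorithm is a global optimizer.

The long-time bias is therefore controlled by the number of wells that fit in the landscape, and depends only polynomially on their depth.

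### 1.1 Method of analysis: an overview

To first order in $\eta$, discretization only modifies the potential (Batrouni et al., 1985). At second order it can act as a ratchet, in the sense of Reimann (2002). Across an asymmetric barrier between two identical wells, the algorithm favors one well by a factor $e^{c\eta^2\beta}$. We prove this uniformly in $\eta$ and $\beta$ by following quantiles.

We then fold a chain of exponentially many such wells into a ball. Long winding paths are a classical source of hard instances (Hirsch, Papadimitriou and Vavasis, 1989). Here the small imbalances multiply along the path and pump the algorithm out of the global minimum.

The upper bounds are in the spirit of O'Cinneide (1993), who showed that small relative errors in a finite Markov chain are amplified at most by the number of states. Following the Poisson equation method (Mattingly, Stuart and Tretyakov, 2010), we bound the error by the $L^1$ norm of the gradient of a test function. Its $L^2$ norm can be exponentially large. A truncation argument in the style of Boccardo and Gallouët (1989) shows that each small region contributes only a polynomial in $\beta$ to the $L^1$ norm.

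### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathsf B(x,r)$ for balls, $\mathcal L$ for laws, and $\mu(g)=\int g\,\mathrm d\mu$. The kernel of the algorithm is $P$. Constants $c,C>0$ may change from line to line. They are absolute in Theorem 1 and its proof, and elsewhere depend only on the dissipativity constants.

## 2 Main results

We use the following assumptions.

**(A.1)** $F$ is $C^2$ and $\|\nabla^2F\|\le1$.

**(A.2)** $F$ is $(m,b)$-dissipative: $\langle w,\nabla F(w)\rangle\ge m\|w\|^2-b$ for all $w$.

**(A.3)** $F$ is $C^5$ and $\|\nabla^jF\|\le L$ for $j=3,4,5$, where $L\ge1$.

If $\eta\sup\|\nabla^2F\|^2\le m/2$, then $\|w\|^2$ is a Lyapunov function, and the algorithm converges to a unique invariant law $\pi_\eta$.

A minimizer $w^*$ lies in $\mathsf B(0,\sqrt{b/m})$. Integrating (A.2) from $w/2$ to $w$ and using (A.1) gives
$$\tfrac{3m}8\|w\|^2-b\le F(w)-\min F\le\tfrac12\|w-w^*\|^2.\tag{2.1}$$
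Comparing the partition functions at $\beta/2$ and $\beta$ then gives, for $\beta\ge d$,
$$\pi(F\ge\min F+\varepsilon)\le e^{-\beta\varepsilon/2}(C\beta/d)^{d/2}.\tag{2.2}$$

### 2.1 Failure of global optimization

**Theorem 1.** *There are absolute constants $m,b,c,C>0$ with the following property. For every $d\ge6$ and $\varepsilon\in(0,c)$, there is $F\in C^\infty(\mathbb R^d)$ satisfying (A.1)–(A.3) with $L=\varepsilon^{-3/2}$ such that, whenever*
$$\big(C\varepsilon\log\tfrac1\varepsilon\big)^{(d-3)/4}\le\eta\le1,$$
*the algorithm has a unique invariant law, and:*

1. *for every $\beta>0$, $\ \pi_\eta(F\le\min F+\varepsilon)\le2^{-d}$;*
2. *for every $\beta\ge Cd/\varepsilon$, $\ \|\pi_\eta-\pi\|_{\rm TV}\ge1-2^{1-d}$.*

**Remark.** For a small absolute constant $\varepsilon$, all regularity constants are dimension-free and the failure covers $\eta\in[e^{-d},1]$. No bound on the bias of the form $\eta^a\,\mathrm{poly}(d,\beta)$ can therefore hold for smooth dissipative objectives. In particular, the constant in the $O(\eta)$ discretization term of Xu et al. (2018) cannot be polynomial in $d$ and $\beta$.

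### 2.2 Tracking the diffusion at all times

Put $\Lambda:=\max\{\beta,d,\log(1/\eta)\}$.

**Theorem 2.** *Assume (A.1) and (A.2), $\beta\ge1$ and $\eta\le m/2$. If both processes start at the same point of $\mathsf B(0,\sqrt{b/m})$, then*
$$\sup_{k\ge0}\big\|\mathcal L(W^{(k)})-\mathcal L(W_{k\eta})\big\|_{\rm TV}\le(C\Lambda)^{d+4}\sqrt\eta .$$

Theorem 1(2), with $\varepsilon=Cd/\beta$, shows that the power of $\beta$ must grow linearly in $d$.

### 2.3 The critical step size

**Theorem 3.** *Assume (A.1) and (A.2), $\beta\ge1$ and $\eta\le m/2$. Then*
$$\|\pi_\eta-\pi\|_{\rm TV}\le(C\Lambda)^C(C\Lambda/d)^{d/2}\sqrt\eta .$$
*If (A.3) also holds, then*
$$\|\pi_\eta-\pi\|_{\rm TV}\le(CL\Lambda)^C\big(\eta+(C\Lambda/d)^{d/2}\eta^2\big).$$

Combining this with (2.2) gives the converse to Theorem 1.

**Corollary 4.** *Let $\varepsilon\in(0,\frac12)$, $\beta=C(d/\varepsilon)\log(1/\varepsilon)$ and $\tilde\varepsilon=c\varepsilon/\log(1/\varepsilon)$. Under (A.1) and (A.2), we have $\pi_\eta(F\le\min F+\varepsilon)\ge3/4$ whenever $\eta\le\tilde\varepsilon^{\,d+C}$. If (A.3) also holds, $\eta\le L^{-C}\tilde\varepsilon^{\,d/4+C}$ suffices.*

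The coefficient $1/4$ is thus sharp for the class (A.1)–(A.3) with $L=\varepsilon^{-3/2}$. Bounds through the spectral gap require $\eta\le e^{-\tilde O(d/\varepsilon)}$. Without (A.3), and for tracking at all times, we identify the exponent only up to a constant factor.

## 3 Proof of Theorem 1

We build a potential $G$ with features of unit size in a ball of large radius $R$, and rescale at the end. Fix $r=1/10$, $h=0.55$ and $\delta=10^{-4}$.

### 3.1 Preliminaries: the landscape

The following lemma is proved in Appendix A.

**Lemma 5.** *There is an absolute constant $D\ge10$ such that, for $d\ge6$ and $R\ge C$, the ball $\mathsf B(0,R-2)$ contains a polygonal path $p_0,\dots,p_N$ with $N\ge(cR)^{d-3}$ and the following properties. All edges have length $D$, consecutive edges are orthogonal, and non-consecutive edges are at distance at least $3$.*

Fix $f\in C^\infty(\mathbb R)$ such that:

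- $f(t)=t^2/2$ for $t\le1$, $f(t)=(t-D)^2/2$ for $t\ge D-1$, and $f$ never exceeds either parabola;
- the only critical point in $(0,D)$ is a nondegenerate maximum $f(D/2)=h$;
- $\int_0^Df'(f'')^2>0$.

To obtain $f$, start from a symmetric function with the first two properties. Add $a\zeta(t)\sin(kt)/k$, where $\zeta$ is a bump supported in $[2,3]$. For small $a$ and large $k$, the derivative stays bounded below on $[2,3]$, and the integral grows like $k^2$.

Let $f_i=f$ for $i\ge2$. To deepen the first well, let $f_1=f-\delta_0\zeta_0$. Here $\zeta_0$ is an even bump supported in $(-r,r)$ with maximum $\zeta_0(0)=1$, and $\delta_0\le\delta$ is small enough that $f_1''\ge1/2$ on $[-1,1]$.

Let $e_i=(p_i-p_{i-1})/D$, and let $\ell_i$ be the line through edge $i$. Define
$$G_i(x)=f_i(\langle x-p_{i-1},e_i\rangle)+\tfrac12\operatorname{dist}(x,\ell_i)^2,\qquad G(x)=\chi\big(\min_iG_i(x)\big)+\psi(\|x\|-R).$$
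Here $\chi$ is smooth and nondecreasing, equals the identity below $0.8$, and is constant above $0.9$. The smooth convex function $\psi$ vanishes on $(-\infty,0]$ and has $\psi'(s)=s-1$ for $s\ge2$.

Near $p_i$ we use the coordinates $a=\langle x-p_i,e_{i+1}\rangle$ and $b=\langle x-p_{i-1},e_i\rangle$, together with the remaining component $y$ of $x-p_i$. Then
$$G_{i+1}=f(a)+\tfrac12(b-D)^2+\tfrac12\|y\|^2,\qquad G_i=\tfrac12a^2+f_i(b)+\tfrac12\|y\|^2.\tag{3.1}$$

The sets $\{G_i<1\}$ are disjoint for non-consecutive indices. If both functions in (3.1) are below $1$, then $a<1$ or $b>D-1$. In the first case $G_i\le G_{i+1}$ nearby, and in the second $G_{i+1}\le G_i$ nearby. So wherever $\min_iG_i<1$, the minimum locally equals a single $G_i$. Hence $G$ is smooth, and its derivatives of orders $2$ to $5$ are bounded by absolute constants. Its minimum is $G(p_0)=-\delta_0$, and $\{G<0\}\subset\mathsf B(p_0,2r)$.

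Until the final rescaling, $\eta$ and $\beta$ refer to $G$ and satisfy
$$\eta\le\eta_0,\qquad\beta\ge C_0\big(d+\log(1/\eta)\big),\tag{3.2}$$
with $\eta_0$ small and $C_0$ large. In particular, the fixed powers of $\beta$, $1/\eta$ and $e^d$ that appear below are at most $e^{\delta\beta}$. Put $\omega=e^{-\beta/250}$, $I_0=[-r,r]$ and $I_D=[D-r,D+r]$.

For $\varphi\in\{f,f_1\}$, let $g^+$ be the $C^1$ function that equals $\varphi$ on $(-\infty,D/2]$, has derivative $\delta\varphi'$ on $[D/2,D]$, and has derivative $\varphi'$ afterwards. Then $g^+\ge\varphi$ everywhere, $g^+\ge1/2$ on $[1,\infty)$, and $g^+\ge h-\delta$ on $I_D$. Define $g^-$ from $f$ in the same way, with the two wells exchanged.

The following crude estimates are proved in Appendix B.

**Lemma 6.** *Let $(a_k)$ be the one-dimensional algorithm for $\varphi$, and let $T^+$ be its hitting time of $I_D$.*

(a) *If $|a_0|\le2r$, then $\mathbf E[e^{(1-\delta)\beta g^+(a_k)};\,k\le T^+]\le C+(1-c\eta)^ke^{2r^2\beta}$.*

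(b) *If $a_0\in[-2,D+2]$, then $\mathbf P(T^+\le C/\eta)\ge e^{-(h+3\delta)\beta}$.*

(c) *The invariant law $\nu$ for $f$ satisfies $\nu(I_0\cup I_D)\ge1-\omega$.*

*The mirror images of (a) and (b) hold for $g^-$ and the hitting time $T^-$ of $I_0$. Bound (a) also holds for the potential $\|y\|^2/2$ in dimension at most $d$, with $\|y\|^2/2$ in place of $g^+$, no stopping, and $e^{Cd}$ in place of $C$.*

### 3.2 A one-dimensional ratchet

**Lemma 7.** *There is $c_1>0$ such that, with $\theta=c_1\eta^2\beta$,*
$$\nu\big((-\infty,D/2]\big)\le(1+e^{2\theta})^{-1}+\omega .$$

**Proof.** Put $w=\frac1{12}(f')^2f'''+\gamma\sqrt{1+(f')^2}$. Since $\int_0^D(f')^2f'''=-2\int_0^Df'(f'')^2<0$, we can fix $\gamma>0$ so that $\int_0^Dw=:-2c_1<0$. Let $\rho$ be the probability density proportional to $e^{-\beta V}$, where
$$V(t)=f(t)-\frac\eta4f'(t)^2+\frac\eta{2\beta}f''(t)+\eta^2\int_0^tw .$$
For $|t|\le1$ we have exactly $V(D+t)-V(t)=-2c_1\eta^2$. The mass of $\rho$ at distance more than $1$ from $\{0,D\}$ is at most $\omega$. Thus $\rho$ satisfies the asserted bound.

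We show that one step of the algorithm moves every quantile of $\rho$ to the right. Since $t\mapsto t-\eta f'(t)$ is increasing, the algorithm preserves stochastic order. It will follow that $\nu=\lim_k\rho P^k$ stochastically dominates $\rho$, which proves the lemma.

Let $X\sim\rho$. For $0\le s\le\eta$ put $Y_s=X-sf'(X)$ and $X_s=Y_s+\sqrt{2s/\beta}\,\xi$, and write $e^{-\beta V_s}$ for the density of $Y_s$. The law of $X_s$ solves the continuity equation with velocity
$$v_s(t)=\mathbf E[\Psi_s(X)\mid X_s=t],\qquad\Psi_s(X)=V_s'(Y_s)-f'(X).$$
Each of its quantiles $q_s$ therefore solves $\dot q_s=v_s(q_s)$.

Write $\langle t\rangle=1+|t|$. Differentiating $V_s(x-sf'(x))=V(x)+\beta^{-1}\log(1-sf''(x))+\text{const}$ gives
$$\Psi_s=\Big(s-\frac\eta2\Big)\Big(f'f''+sf'(f'')^2-\frac{f'''}\beta\Big)+\eta^2w+O\Big(\eta^3\langle x\rangle+\frac{\eta^2}\beta\Big).\tag{3.3}$$

Given $X_s=t$, the density of $Y_s$ is proportional to $\exp(-\beta V_s(y)-\beta(t-y)^2/4s)$, and $V_s''$ is bounded. Strong log-concavity bounds its variance by $C\eta/\beta$. Integration by parts shows that its mean is $t-2s\,\mathbf E[V_s'(Y_s)\mid X_s=t]$. Consequently
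$$\operatorname{Var}(X\mid X_s=t)=O(\eta/\beta),\qquad\mathbf E[X\mid X_s=t]=t-sf'(t)+O(\eta^2\langle t\rangle).$$

The explicit functions in (3.3) have bounded first and second derivatives, and $(f'f'')''$ has compact support. Expand them about the conditional mean, and then about $t$. The terms $sf'(f'')^2$ cancel, leaving
$$v_s=\Big(s-\frac\eta2\Big)\Big(f'f''-\frac{f'''}\beta-s(f')^2f'''\Big)+\eta^2w+O\big(\eta^2(\eta+\beta^{-1})\langle t\rangle\big).$$
In particular, $q_s-q_0=O(\eta^2\langle q_0\rangle)$. Using $\int_0^\eta(s-\eta/2)\,\mathrm ds=0$ and $\int_0^\eta s(s-\eta/2)\,\mathrm ds=\eta^3/12$, we get
$$q_\eta-q_0=\eta^3\Big[\gamma\sqrt{1+f'(q_0)^2}+O\big((\eta+\beta^{-1})\langle q_0\rangle\big)\Big].$$
This is positive under (3.2). ∎

### 3.3 Transitions between neighboring wells

Suppose the algorithm is in $\mathsf C_i:=\mathsf B(p_i,2r)$. Using the same noise, run a *model chain* with the separable potential $f_{i+1}(a)+f_i(b)+\|y\|^2/2$. Its components $a_k,b_k,y_k$ are independent.

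Let $T^+$ be the time at which $a_k$ hits $I_D$, let $T^-$ be the time at which $b_k$ hits $I_0$, and let $T=T^+\wedge T^-$. Up to time $T^-$, the chain $b_k$ is the algorithm for $f$, even when $i=1$. For $i=0$ or $i=N$, the missing coordinate is absorbed into $y$ and its hitting time is infinite. Define
$$\Omega_i=\{g^+(a)+g^-(b)+\tfrac12\|y\|^2<0.8\}.$$

On this open set, $G$ equals the model potential. Indeed, we cannot have both $a>1$ and $b<D-1$. Suppose $b\ge D-1$, the other case being symmetric. The model potential is then $G_{i+1}<0.8$, and $G_i\ge G_{i+1}$ by (3.1). The only other competitor is $G_{i+2}$. If $a\le1$, it exceeds $1$. If $a>1$, then $\operatorname{dist}(x,\ell_{i+1})^2<0.6$, so $G_{i+2}=\frac12\|x-p_{i+1}\|^2\ge G_{i+1}$.

Put $K_+=e^{(h+5\delta)\beta}$ and $K_-=e^{(h-3\delta)\beta}$. Call the transition *successful* if $T\le K_+$, the model chain stays in $\Omega_i$ through time $T$, and it lies in $\mathsf C_{i-1}\cup\mathsf C_{i+1}$ at time $T$. During a successful transition the algorithm coincides with the model chain. If $i\ge1$, it also satisfies $G\ge0$ before time $T$.

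**Proposition 8.** *From every point of $\mathsf C_i$, the transition succeeds with probability $1-O(\omega)$, and $\mathbf P(T\le K_-)\le1/4$. If $0<i<N$, then*
$$\mathbf P(T^-\le T^+)\le(1+e^\theta)^{-1}.$$

**Proof.** *Success.* By independence, Lemma 6(a) and a union bound, the chain leaves $\Omega_i$ by time $T\wedge K_+$ with probability at most $K_+e^{0.07\beta}e^{-0.8(1-\delta)\beta}\le\omega$. On $\Omega_i$ we have $a,b\in[-2,D+2]$. Repeated use of Lemma 6(b) therefore gives $\mathbf P(T>K_+)=O(\omega)$.

Lemma 6(a) also gives
$$\mathbf P(T\le k)\le C\big(k+\eta^{-1}e^{2r^2\beta}\big)e^{-(h-2\delta)\beta}.$$
This is at most $1/4$ for $k=K_-$. It is at most $\omega$ for $k=\tau:=\lceil C\beta/\eta\rceil$, where $C$ is chosen so that $(1-c\eta)^\tau\le e^{-\beta}$.

For $k\ge\tau$, the same lemma gives $\mathbf P(b_k\notin I_D,\,k\le T^-)\le\omega$ and $\mathbf P(\|y_k\|>r)\le\omega$. The time $T^+$ is independent of $b$ and $y$. So, outside an event of probability $O(\omega)$, the chain lands in $\mathsf C_{i+1}$ whenever $T=T^+$. The case $T=T^-$ is symmetric.

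*Dependence on the starting point.* By Lemma 6(a), with probability $1-O(\omega)$ the chains $a$ and $b$ stay within distance $1$ of their wells for $\tau$ steps. There they are Gaussian autoregressions, whose laws at time $\tau$ from different starting points differ by $O(\sqrt\beta e^{-\beta})$ in total variation. Thus $\mathbf P(T^-\le T^+)$ varies by $O(\omega)$ over all starting points with $|a_0|,|b_0-D|\le2r$.

*Direction.* Now let $a$ and $b$ be independent, stationary, two-sided chains for $f$. Label each by $0$ or $D$, according to which of $I_0,I_D$ it visited last. Let $p$ be the probability of label $0$. Let $\lambda$ be the probability of a change from $0$ to $D$ at a given time, which equals that of the reverse change. By Lemma 6(a) and (c), $0<\lambda=O(\omega)$.

Let $E$ be the event that the pair of labels enters the state $(0,D)$ at time $0$. Then
$$\mathbf P(E)=\lambda(1-p)+p\lambda-\lambda^2=\lambda-\lambda^2.$$
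Exits from this state at which $b$ changes its label occur at rate $p\lambda$. Each sojourn has one entry and one exit, so $\mathbf P(E,\,T^-\le T^+)=p\lambda$.

On $E$, a chain that has just changed its label lies in the corresponding interval, and the other chain is independent of it. Hence $\mathbf P(E,\,(a_0,b_0)\notin I_0\times I_D)\le2\lambda\omega$. It follows that some starting point in $I_0\times I_D$ satisfies
$$\mathbf P(T^-\le T^+)\le\frac p{1-\lambda-2\omega}\le\frac1{1+e^{2\theta}}+O(\omega),$$
where we used Lemmas 6(c) and 7. By the previous step, this bound holds throughout $\mathsf C_i$. Finally,
$$(1+e^\theta)^{-1}-(1+e^{2\theta})^{-1}\ge\tfrac14\theta e^{-2\theta}\ge\tfrac14e^{-2\delta\beta},$$
which absorbs the term $O(\omega)$. ∎

### 3.4 Completing the proof

Assume $c_1\eta^2(N-1)\ge1$, so that $\theta(N-1)\ge\beta$.

*Low temperature.* Under (3.2), start in $\mathsf C_0$ and attempt $n=\lceil e^{11\delta\beta}\rceil$ consecutive transitions, stopping at the first failure. Give well $i$ the value $e^{-\theta i}$, and give failure the value $0$.

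By Proposition 8, the expected value does not increase in a transition from an interior well. It decreases by at least $1-e^{-\theta}$ from well $0$, and increases by at most $e^{-\beta}$ from well $N$. The expected number of attempts from well $0$ is therefore at most
$$\frac{1+ne^{-\beta}}{1-e^{-\theta}}\le2e^{\delta\beta}.$$

Let $J=\lfloor nK_-/2\rfloor$. By Azuma's inequality, the probability that all $n$ transitions succeed within $J$ steps is at most $e^{-n/8}$. Among successful transitions, only those from well $0$ visit $\{G<0\}$ before their final time. The expected fraction of the first $J$ steps spent in that set is thus at most
$$\frac{2e^{\delta\beta}K_+}J+Cn\omega+e^{-n/8}\le e^{-\delta\beta}.$$
Apply this to the stationary chain at its first visit to $\{G<0\}\subset\mathsf C_0$. We obtain
$$\pi_\eta(G<0)\le e^{-\delta\beta}\le2^{-d}.\tag{3.4}$$

*High temperature.* We use the following bound, proved in Appendix C.

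**Lemma 9.** *Suppose the Hessian of the potential is bounded by a constant $M\ge1$, and $\eta M\le1/2$. Then the $\lceil1/\eta\rceil$-step transition density is at most $(C_M\beta)^{d/2}$, for every $\beta>0$.*

Suppose $\log(1/\eta)\le Cd\log R$ and the condition on $\beta$ in (3.2) fails. Then $\pi_\eta$ has density at most $(Cd\log R)^{d/2}$. For $\varepsilon'<\delta_0$, the set $\{G\le\min G+\varepsilon'\}$ lies in $\mathsf B(p_0,2\sqrt{\varepsilon'})$, whose volume is at most $(C\varepsilon'/d)^{d/2}$. Taking $\varepsilon'=c_2/\log R$ with $c_2$ small makes its probability at most $2^{-d}$. Together with (3.4), this bound holds for every $\beta>0$.

*Rescaling.* Let $F(w)=\kappa R^{-2}G(Rw)$, where $\kappa\le\eta_0$ is a small constant and $R$ solves $\varepsilon=\kappa c_2/(R^2\log R)$. Then $\|\nabla^jF\|\le C\kappa R^{j-2}$ for $2\le j\le5$, and $\langle w,\nabla F(w)\rangle\ge\kappa\|w\|^2/2-C$. This gives (A.1)–(A.3), and the existence of $\pi_\eta$ for $\eta\le1$.

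The algorithm for $F$ with parameters $(\eta,\beta)$ is a dilation of the algorithm for $G$ with parameters $(\kappa\eta,\kappa\beta/R^2)$. Since $R^{-2}\asymp\varepsilon\log(1/\varepsilon)$, the assumed range of $\eta$ gives $c_1(\kappa\eta)^2(N-1)\ge1$ and $\log(1/\kappa\eta)\le Cd\log R$. This proves part 1.

If $\beta\ge Cd/\varepsilon$, then (3.2) holds for $G$, so $\pi_\eta(F<0)\le2^{-d}$. Since $\min F\le-c\varepsilon\log(1/\varepsilon)$, inequality (2.2) gives $\pi(F<0)\ge1-2^{-d}$. This proves part 2. ∎

## 4 Proof of Theorem 2

### 4.1 Preliminaries

In this section and the next, we rescale to unit temperature. Let $U(x)=\beta F(x/\sqrt\beta)+\text{const}$, normalized so that $\pi=e^{-U}$. The step size is unchanged, and by (A.1) and (2.1),
$$\|\nabla^2U\|\le1,\qquad\|\nabla U(x)\|\le\|x\|+C\sqrt\Lambda,\qquad c\|x\|^2-C\Lambda\le U(x)\le\|x\|^2+C\Lambda .$$
We may assume $\eta\le c/\Lambda^2$, since otherwise the claimed bounds exceed $1$.

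Let $Q_t$ be the semigroup of the diffusion. Interpolate the algorithm by
$$\mathrm dX_t=-\nabla U(X_{\eta\lfloor t/\eta\rfloor})\,\mathrm dt+\sqrt2\,\mathrm dB_t.$$
The following standard estimates are proved in Appendix C.

**Lemma 10.** *Suppose $\mathbf Ee^{c\|X_0\|^2}\le e^{C\Lambda}$.*

(a) *For all $t$ and $s$, $\mathbf P(\|X_t\|>s)\le e^{C\Lambda-cs^2}$.*

(b) *After a time $T_0\le e^{C\Lambda}$, the algorithm and the diffusion are each within $\eta$ of their invariant laws in total variation.*

(c) *For $t\ge1$, $\|v\|\le c$ and $0\le\phi\le1$, we have $\mathbf E\phi(X_t+v)\le e\,\mathbf E\phi(X_t)+e^{-c/\|v\|^2}$.*

(d) *For $0\le g\le1$, we have $\|\nabla Q_tg\|\le C(1+t^{-1/2})$.*

The next lemma takes the place of a global functional inequality.

**Lemma 11.** *Let $\mu$ be a measure of mass at most $M$. Let $v$ be a bounded function, let $q\ge0$, and let $S,\kappa\ge1$. Suppose that for every $s>0$:*

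1. *$\int_Aq\,\mathrm d\mu\le\sqrt{s\mu(A)S}+S$ for all $A\subset\{|v|\le2s\}$;*
2. *$s\,\mu(|v|>2s)\le\kappa\int_{\{s<|v|\le2s\}}q\,\mathrm d\mu+1$.*

*Then $\int q\,\mathrm d\mu\le C\kappa S\log(2+M\|v\|_\infty)$.*

**Proof.** Put $s_j=2^j/M$ and $y_j=s_j\mu(|v|>s_j)$. Then $y_0\le1$ and $y_{j+1}\le2\kappa(\sqrt{y_jS}+S)+2$. By induction, $y_j\le16\kappa^2S$. Each shell $\{s_j<|v|\le s_{j+1}\}$ therefore contributes at most $5\kappa S$, and $\{|v|\le s_0\}$ contributes at most $2S$. ∎

### 4.2 Completing the proof

By Lemma 10(b), it suffices to consider times $T=k\eta\le T_0+1$. Fix a smooth function $0\le g\le1$ and put
$$u_t=Q_{T-t}g,\qquad Z=\int_0^T\mathbf E\|\nabla u_t(X_t)\|\,\mathrm dt.$$
Let $R=C_1\sqrt\Lambda$, with $C_1$ large.

*The error is controlled by $Z$.* The drift error $e_t=\nabla U(X_t)-\nabla U(X_{\eta\lfloor t/\eta\rfloor})$ has norm at most $\alpha:=CR\sqrt\eta$, apart from a tail of expectation at most $e^{C\Lambda-cR^2}$. For large $C_1$, Itô's formula and Lemma 10(d) give
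$$|\mathbf Eg(X_T)-Q_Tg(X_0)|\le\int_0^T\mathbf E\big[\|e_t\|\,\|\nabla u_t(X_t)\|\big]\mathrm dt\le\alpha Z+\eta.\tag{4.1}$$
Times outside $[1,T-2]$ and points outside $\mathsf B(0,R)$ contribute $O(1)$ to $Z$.

*Regularity in time.* Let $\|x\|\le R+1$, and let $p_t$ be the transition density of the diffusion. Reversibility and Lemma 9, in the limit $\eta\to0$, give
$$\|p_1(x,\cdot)/\pi\|^2_{L^2(\pi)}=p_2(x,x)/\pi(x)\le e^{C\Lambda}.$$
By the spectral theorem, $z\mapsto Q_zg(x)$ is holomorphic and bounded by $e^{C\Lambda}$ on $\operatorname{Re}z>1$. On the real axis it is bounded by $1$.

For $s\ge2$, apply the two-constants theorem to each half of the disk $|z-s|<s/2$. It shows that $|Q_zg(x)|\le e$ for $|z-s|\le cs/\Lambda$. Cauchy's estimate then gives
$$|\partial_sQ_sg(x)|\le C\Lambda/s.\tag{4.2}$$

*One cell.* Cover $\mathsf B(0,R)$ by $(C\Lambda)^d$ balls of diameter $\varrho=c_3/\sqrt\Lambda$, with $c_3$ small. Fix one ball $\mathsf D$, and let $\bar u(t)$ be the least median of $u_t$ on $\mathsf D$ under Lebesgue measure. This median is $1$-Lipschitz for the supremum norm, so (4.2) gives $\int_1^{T-2}|\bar u'|\le C\Lambda^2$.

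We apply Lemma 11 with $v=u_t-\bar u(t)$, $q=\|\nabla u_t\|$, and $\mu=\mathrm dt\,\mathcal L(X_t)$ restricted to $[1,T-2]\times\mathsf D$.

Let $\Phi$ be the even convex function with $\Phi(0)=0$ and $\Phi''=(2s)^{-1}\mathbf 1_{[-2s,2s]}$. It is $1$-Lipschitz. Itô's formula for $\Phi(u_t(X_t)-\bar u(t))$, together with (4.1), gives
$$\frac1{2s}\int_{\{|v|\le2s\}}q^2\,\mathrm d\mu\le C\Lambda^2+\alpha Z.$$
By Cauchy–Schwarz, condition 1 holds with $S=2(C\Lambda^2+\alpha Z)$.

For condition 2, let $\phi\ge0$ be a Lipschitz function that vanishes on at least half of $\mathsf D$. For $x\in\mathsf D$ and $z$ uniform on $\mathsf B(0,\varrho)$, integration along segments gives
$$\phi(x)\le2^{d+1}\,\mathbf E_z\int_0^1(\mathbf 1_{\mathsf D}\|\nabla\phi\|)(x+az)\,\mathrm da .$$
Put $x=X_t$ and use Lemma 10(c) to remove the shift $az$. Apply the result to $\phi=(\pm v-s)_+\wedge s$ and integrate over $t$. This gives condition 2 with $\kappa=2^{d+3}$, since the additive error $C2^dTe^{-c/\varrho^2}$ is at most $1$ for small $c_3$.

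*Summing over cells.* Lemma 11 now yields
$$Z\le(C\Lambda)^{d+1}(\Lambda^2+\alpha Z).$$
If $\alpha(C\Lambda)^{d+1}>1/2$, the theorem is trivial. Otherwise $Z\le(C\Lambda)^{d+3}$, and (4.1) completes the proof. ∎

## 5 Proof of Theorem 3

### 5.1 An almost invariant density

Let $\rho=e^{-U-\eta V}$. For the first bound take $V=0$. For the second take
$$V=\tfrac12\Delta U-\tfrac14\|\nabla U\|^2.$$
In both cases $c\pi\le\rho\le e^{C\Lambda-c\|x\|^2}$.

Again let $R=C_1\sqrt\Lambda$, with $C_1$ large. The notation $O_*$ hides factors $(C\Lambda)^C$ in the first case and $(CL\Lambda)^C$ in the second.

**Lemma 12.** *We have $\|\rho P-\pi\|_{L^1}=O_*(\eta)$. Moreover, for bounded Lipschitz $\phi$,*
$$|\rho(P\phi-\phi)|\le\alpha\int_{\mathsf B(0,R)}\|\nabla\phi\|\,\mathrm d\pi+e^{C\Lambda-cR^2}\|\nabla\phi\|_\infty,\tag{5.1}$$
*where $\alpha=O_*(\eta^{3/2})$ in the first case and $\alpha=O_*(\eta^3)$ in the second.*

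**Proof.** Differentiate $\phi(x-s\nabla U(x)+\sqrt{2s}\,\xi)$ in $s$, and integrate against $\rho$ and the law of $\xi$. This gives
$$\rho(P\phi-\phi)=\int_0^\eta\!\int\langle\nabla\phi(y),J_s(y)\rangle\,\mathrm dy\,\mathrm ds,$$
where, with $z\sim\mathcal N(0,2sI)$,
$$J_s(y)=\mathbf E\Big[e^{-\Theta}\Big(\frac z{2s}-\frac{\nabla U}2\Big)\Big],\qquad\Theta=U+\eta V+\frac{\langle z,\nabla U\rangle}2+\frac s4\|\nabla U\|^2 .$$
All functions inside expectations are evaluated at $y-z$. Likewise, $\rho P(y)=\mathbf Ee^{-\Theta}$ with $s=\eta$.

The Gaussian tails of $\rho$ and $\xi$ bound the integrals of $\rho P$ and $\int_0^\eta\|J_s\|\,\mathrm ds$ over $\|y\|>R$ by $e^{C\Lambda-cR^2}$. For $\|y\|\le R$,
$$\Theta=U(y)-\tfrac12\langle z,\nabla U(y)\rangle+O(\|z\|^2+\eta R^2).\tag{5.2}$$
Since $z$ is centered and $\eta R^2$ is small, $\mathbf Ee^{-\Theta}=\pi(y)(1+O_*(\eta))$. This proves the first claim.

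Write $H=\nabla^2U$. Then $-\nabla_z\Theta=\frac12\nabla U+Y$, where
$$Y=\eta\nabla V+\tfrac12Hz+\tfrac s2H\nabla U.$$
Gaussian integration by parts gives $J_s=\mathbf E[e^{-\Theta}Y]$. When $V=0$, this is $O_*(\sqrt\eta)\pi(y)$, as required.

In the second case, put $A=H\nabla U-\nabla\Delta U$, so that $\nabla V=-A/2$. Integrating the term $Hz$ by parts gives the identity
$$J_s=\big(s-\tfrac\eta2\big)\mathbf E[e^{-\Theta}A]+s\,\mathbf E[e^{-\Theta}HY].$$
One more integration by parts, on $H^2z$, shows that the last expectation is $O_*(\eta)\pi(y)$. By (5.2) and a second-order Taylor bound for $A$, which uses (A.3), we have $\mathbf E[e^{-\Theta}A]=\pi(y)(A(y)+O_*(\eta))$. The leading term integrates to zero over $s\in[0,\eta]$, leaving $O_*(\eta^3)\pi(y)$. ∎

### 5.2 Completing the proof

Fix a measurable $0\le g\le1$ and let $K=\lceil T_0/\eta\rceil\le e^{C\Lambda}$. Put
$$u_0=\sum_{k=0}^{K-1}P^kg,\qquad u=Pu_0,\qquad Z=\int_{\mathsf B(0,R)}\|\nabla u\|\,\mathrm d\pi .$$
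Then $|u-u_0|\le1$ and $\|\nabla u\|_\infty\le e^{C\Lambda}$. For large $C_1$, the right side of (5.1) is at most $\alpha Z+\eta$ whenever $\|\nabla\phi\|\le\|\nabla u\|$.

Since $Pu-u=P^{K+1}g-Pg$, Lemmas 10(b) and 12 give
$$|\pi_\eta(g)-\pi(g)|\le\alpha Z+O_*(\eta).\tag{5.3}$$

*A truncated energy bound.* For a convex $1$-Lipschitz function $\Phi$, let $\Gamma=P\Phi(u_0)-\Phi(u)\ge0$ be the gap in Jensen's inequality. Using $|u-u_0|\le1$ and (5.1) for $\phi=\Phi(u)$, we get
$$\pi(\Gamma)\le C\rho(\Gamma)\le C(1+\alpha Z).\tag{5.4}$$

Given a number $\bar u$ and $s>0$, choose $\Phi'(\bar u)=0$ and $\Phi''=(4s)^{-1}\mathbf 1_{[\bar u-4s,\bar u+4s]}$. Suppose $|u(x)-\bar u|\le2s$. Let $X'\sim P(x,\cdot)$ and $\Xi=u_0(X')-u(x)$, which has mean zero.

The remainder in the first-order expansion of $\Phi$ at $u(x)$ is at least $\min\{\Xi^2/8s,|\Xi|/4\}$. Hence $\mathbf E|\Xi|\le\sqrt{8s\Gamma(x)}+4\Gamma(x)$. Also,
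$$\nabla u(x)=(2\eta)^{-1/2}\big(I-\eta\nabla^2U(x)\big)\,\mathbf E[\xi\,\Xi].$$
Test against a unit vector, truncate the resulting Gaussian at $C\sqrt\Lambda$, and use $|\Xi|\le K$. We obtain
$$\|\nabla u\|\le C\sqrt{\Lambda/\eta}\,\big(\sqrt{s\Gamma}+\Gamma+1\big)\qquad\text{on }\{|u-\bar u|\le2s\}.\tag{5.5}$$

*Localization.* We localize by Gaussian weights, as in the proximal sampler (Lee, Shen and Tian, 2021). The measure $\mu_z(\mathrm dx)=e^{-\|x-z\|^2}\pi(\mathrm dx)$ has mass at most $1$ and is $1$-strongly log-concave. Every such measure satisfies $\int|\phi|\,\mathrm d\mu_z\le C\int\|\nabla\phi\|\,\mathrm d\mu_z$ whenever $\phi$ vanishes on at least half its mass (Bakry and Ledoux, 1996).

Let $\bar u$ be a $\mu_z$-median of $u$. Apply Lemma 11 with $v=u-\bar u$ and $q=\|\nabla u\|$. The inequality just stated, for $\phi=(\pm v-s)_+\wedge s$, gives condition 2 with $\kappa=C$. By (5.4) and (5.5), condition 1 holds with $S=C\Lambda(1+\alpha Z)/\eta$. Thus, for every $z$,
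$$\int\|\nabla u\|\,\mathrm d\mu_z\le C\Lambda^2(1+\alpha Z)/\eta .$$

Integrate over $z\in\mathsf B(0,R+\sqrt d)$. This ball has volume at most $(C\Lambda/d)^{d/2}$, and every $x\in\mathsf B(0,R)$ receives total weight at least $1/2$. Therefore
$$\alpha Z\le\sigma(1+\alpha Z),\qquad\sigma:=C\Lambda^2(C\Lambda/d)^{d/2}\,\alpha/\eta .$$
If $\sigma>1/2$, the theorem is trivial. Otherwise $\alpha Z\le2\sigma$. Substituting the two values of $\alpha$ into (5.3) proves both bounds. ∎

## Appendix A: Proof of Lemma 5

Let $n=d-3\ge3$. A maximal $1$-separated subset of a ball of radius $R_0$ in $\mathbb R^n$ has at least $R_0^n$ points. The graph joining points at distance at most $2$ is connected. The cube of a connected finite graph has a Hamiltonian path (Karaganis, 1968), so the points can be ordered with consecutive distances at most $6$.

Perturb each point by an independent uniform vector in the unit ball, and join consecutive points. Call two non-consecutive segments *bad* if their distance is below $\varrho$. In that case, for one of $C\varrho^{-2}$ fixed pairs of convex combination parameters, the corresponding points are within $2\varrho$. Some endpoint has coefficient at least $1/2$. Conditioning on the other three bounds the probability of a bad pair by
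$$C\varrho^{-2}(4\varrho)^n\le(C\varrho^{1/3})^n.$$

Only segments whose unperturbed starting points are within distance $15$ can be bad. Each possible bad event thus shares variables with at most $C^n$ others. The Lovász local lemma allows all events to be avoided if each has probability at most $1/(e(k+1))$ and depends on at most $k$ others. It applies here with a small absolute $\varrho$.

Dilate by $3/\varrho$ and put $D=24/\varrho$. Segments now have length at most $D$, and non-consecutive segments are at distance at least $3$.

Use the three remaining dimensions for a unit vector $e$ and for a plane containing a regular hexagon of side $D$. For a segment with displacement $v$, let $s=(D^2-\|v\|^2/4)^{1/2}$. Replace the segment by four steps:

1. the next side of the hexagon;
2. $v/2+se$;
3. the next side of the hexagon;
4. $v/2-se$.

All steps have length $D$, and consecutive steps are orthogonal. Edges whose indices differ by $2$ lie in parallel hyperplanes at distance $D$. Edges whose indices differ by $3$ to $7$ project onto disjoint faces of the hexagon, which are at distance at least $D$. Edges further apart project into non-consecutive segments. Taking $R_0=cR$ completes the proof. ∎

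## Appendix B: Proof of Lemma 6

Put $\vartheta=1-\delta$, and let $g$ be $\varphi$ or $g^+$. Then $g'=\lambda\varphi'$ with $\lambda\in\{\delta,1\}$. For the step $\Xi\sim\mathcal N(-\eta\varphi'(t),2\eta/\beta)$ and bounded $k$, a Gaussian integral gives
$$\mathbf Ee^{\vartheta\beta(g'\Xi+k\Xi^2/2)}=\frac{\exp\big(\beta\eta(\varphi')^2[-\vartheta\lambda(1-\vartheta\lambda)+O(\eta)]\big)}{\sqrt{1-2\vartheta k\eta}}\le\frac{e^{-c\beta\eta(\varphi')^2}}{\sqrt{1-2\vartheta k\eta}} .$$

Take $k$ to be the Lipschitz constant of $g'$, and put $\mathcal V=e^{\vartheta\beta g}$. Then $P\mathcal V\le(1+C\eta)\mathcal V$ everywhere. Also, $P\mathcal V\le(1-c\eta)\mathcal V$ at distance at least $C/\sqrt\beta$ from the three critical points.

Near $D/2$ we may instead take $k=-c$, unless $|\Xi|$ exceeds a fixed constant. By Cauchy–Schwarz, that event contributes at most $e^{-c\beta/\eta}\mathcal V$. So the strict drift holds there too.

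For $g=g^+$ we obtain $P\mathcal V\le(1-c\eta)\mathcal V+C\eta$ outside $I_D$, and iteration gives (a). For $g=f$ this inequality holds everywhere, so $\nu(e^{\vartheta\beta f})\le C$, which gives (c). For the potential $\|y\|^2/2$, the same integral gives $P\mathcal V\le(1-c\eta)\mathcal V+\eta e^{Cd}$.

Part (b) is the usual Freidlin–Wentzell lower bound. Let a path $\gamma$ travel from $a_0$ to $D$ at speed $\max\{|\varphi'(\gamma)|,\delta'\}$, where $\delta'=\delta/(4D)$. It takes bounded time, and its action satisfies
$$\tfrac14\int(\dot\gamma+\varphi'(\gamma))^2\le h+\delta_0+\delta'(D+2).$$

Shift the noise deterministically so that, without fluctuations, the chain would follow $\gamma(k\eta)$. Under the shifted law, Gronwall's and Kolmogorov's inequalities show that the chain ends in $I_D$ with probability at least $3/4$. The log-likelihood ratio is Gaussian with mean $\beta S$ and variance $2\beta S$, where $S\le h+2\delta$ is the discretized action. Undoing the shift gives probability at least $\frac12e^{-\beta S-C\sqrt\beta}$. The mirror statements are proved in the same way. ∎

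## Appendix C: Proofs of Lemmas 9 and 10

**Lemma 9.** The gradient step $\mathcal T$ is a bijection with $\|\mathcal Tx-\mathcal Tx'\|\ge(1-\eta M)\|x-x'\|$. If $\gamma_v$ is the $\mathcal N(0,vI)$ density, then
$$P[\gamma_v(\cdot-z)]\le(1-\eta M)^{-d}\,\gamma_{v'}(\cdot-\mathcal T^{-1}z),\qquad v'=\frac{v+2\eta/\beta}{(1-\eta M)^2}.$$
Iterate $\lceil1/\eta\rceil$ times and let the initial $v$ tend to $0$. The final variance is at least $2/\beta$, and the accumulated factor is at most $C_M^d$. ∎

**Lemma 10.** Dissipativity gives $\|\mathcal Tx\|^2\le(1-c\eta)\|x\|^2+C\eta\Lambda$. For a small constant $a$, a Gaussian integral then yields
$$Pe^{a\|x\|^2}\le(1-c\eta)e^{a\|x\|^2}+\eta e^{C\Lambda}.$$
This proves (a) at grid times, and one partial step extends it to all times.

For (c), translate the path by an amount that grows linearly from $0$ to $v$ during $[t-1,t]$. The translated path solves the same equation with an extra drift of norm at most $2\|v\|$. By Girsanov's theorem, the log-likelihood ratio exceeds $1$ with probability at most $e^{-c/\|v\|^2}$.

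Similarly, remove an initial displacement $x-x'$ linearly over time $t\le2$. This bounds the relative entropy between the two terminal laws by $C\|x-x'\|^2/t$. Pinsker's inequality and the Markov property give (d).

For (b), we follow Hairer and Mattingly (2011), using blocks of $\lceil1/\eta\rceil$ steps. The quantity $S=\|x\|^2+\|x'\|^2$ satisfies $\mathbf ES'\le\gamma S+C\Lambda$ after one block, with a constant $\gamma<1$. If $S\le2C\Lambda/(1-\gamma)$, the entropy bound and the Bretagnolle–Huber inequality let two copies coalesce with probability at least $p=e^{-C'\Lambda}$.

Use the distance $\mathbf 1_{x\ne x'}\big(1+pS/(2C\Lambda)\big)$. Its expectation contracts by a factor $1-cp$ in each block, through coalescence for small $S$ and through the drift for large $S$. Thus $e^{C\Lambda}$ blocks suffice. The same argument applies to the diffusion. ∎
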